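# On the minimal order of asymptotically stable proximal dynamics

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how many state variables an autonomous system needs in order to minimize $f(x)+\sum_i g_i(T_ix)$. Here, $f$ is smooth and convex, the $g_i$ are convex, the nonzero matrices $T_i\in\mathbb R^{m_i\times n}$ are known, and the functions are available only through $\nabla f$ and the proximal operators of the $g_i$. The vector field may combine any fixed finite sequence of such evaluations by arbitrary continuous rules. For every problem with a nonempty compact set of saddle points, we require the equilibria to yield minimizers and to form a compact, globally asymptotically stable set. We prove that the minimal order is**

$$d_\star=n+\sum_i m_i-\max_{A,B}\big(\operatorname{rank}T_A+\operatorname{rank}T_B\big),$$

**where $(A,B)$ ranges over the partitions of the regularizers into two groups and $T_A$, $T_B$ are the stacked matrices. This order is attained with linear operations and one evaluation per function. The obstruction is topological: without stability and compactness, a single state suffices for global convergence. For piecewise Lipschitz rules, the lower bound holds without stability and with any finite, adaptively chosen number of evaluations. Computing $d_\star$ is NP-hard.**

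*Index Terms*— **Asymptotic stability, composite optimization, minimal lifting, operator splitting, proximal augmented Lagrangian, topological obstructions.**

## I. Introduction

We study convex problems in which a smooth function of $x\in\mathbb R^n$ is supplemented by $r$ regularizers, each acting on a linear image $T_ix\in\mathbb R^{m_i}$. Total variation penalties, overlapping group penalties, and polyhedral constraints all have this form.

Ozaslan, Hassan-Moghaddam, and Jovanović [1] obtained two globally asymptotically stable systems for these problems from the proximal augmented Lagrangian of [2]. The first is a primal-dual gradient flow with $n+\sum_i m_i$ states. The second, a continuous-time counterpart of Davis-Yin splitting [3], applies when $r=2$ and $T_1=T_2=I$, and it has $n$ states instead of $3n$. This raises a realization question. Given the matrices $T_i$, how many states can be eliminated, by any nonlinear construction, before asymptotic stability must be lost?

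The closest results belong to the theory of minimal lifting. They concern *frugal linear* splittings, which evaluate each operator once and combine the results with fixed coefficients. For $T_i=I$, Ryu [4] showed that three operators need more than one copy of $x$, and Malitsky and Tam [5] showed that $r$ operators need exactly $r-1$ copies. Forward evaluations were incorporated in [6]. For problems with linear compositions, [7] determined the minimal number of primal copies when a full dual variable is retained for each composed term; see also [8]. These lower bounds use linear algebra on the fixed-point equations, and stability plays no role in them.

In this paper, we remove both frugality and linearity, and we allow arbitrary nonzero $T_i$. For systems that access the functions only through gradient and proximal evaluations, we prove the following.

1. A frugal linear system of order $d_\star$ is globally asymptotically stable whenever a saddle point exists (Theorem 1).
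2. No system of lower order, built from a fixed sequence of evaluations and continuous rules, has correct equilibria that form a compact, globally asymptotically stable set (Theorem 2).
3. A continuous system of order one can be globally convergent (Proposition 1). Thus, Theorem 2 cannot be deduced from the equilibrium equations alone.
4. If the rules are piecewise Lipschitz, the existence and correctness of equilibria already require $d_\star$ states, even with branching and a variable number of evaluations (Theorem 3).

We borrow several ideas. Nilsson, Åkerman, and Giselsson [9] used Bregman terms to show that Douglas-Rachford splitting for convex functions tolerates two different scalar step sizes; see also [10]. Our Lur'e-type Lyapunov function extends this phenomenon to two different metrics. The persistence of zeros of stable vector fields underlies the obstructions of Krasnosel'skii and Zabreiko [11] and Brockett [12]. Our additional step is to realize the perturbation of the vector field by convex problems that depend on the state. For graphs, maximizing the ranks of two complementary edge sets is classical in the mixed analysis of electrical networks [13]. The difficulty that space-filling curves pose for dimension counts is familiar from the theory of message spaces [14].

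Section II defines the class of systems. Section III-A constructs dynamics of order $d_\star$, Section III-B proves their minimality, Section III-C drops the stability requirement, and Section III-D gives examples. Section IV contains closing remarks.

## II. Problem formulation and background

Fix $L>0$ and nonzero matrices $T_i\in\mathbb R^{m_i\times n}$, set $m:=\sum_{i=1}^r m_i$, and consider

$$\underset{x}{\text{minimize}}\;\; f(x)+\sum_{i=1}^r g_i(T_ix).\tag{1}$$

We write $\mathbf{prox}_{\mu g}(v)$ and $M_{\mu g}(v)$ for the minimizer and the minimum value of $g(z)+\frac1{2\mu}\|z-v\|^2$. Thus, $z=\mathbf{prox}_{\mu g}(v)$ if and only if $(v-z)/\mu\in\partial g(z)$, and in that case $\nabla M_{\mu g}(v)=(v-z)/\mu$. The set $\mathcal S$ of saddle points consists of the pairs $(x,y)\in\mathbb R^{n+m}$ with

$$\nabla f(x)+\sum_{i=1}^r T_i^Ty_i=0,\qquad y_i\in\partial g_i(T_ix),\quad i=1,\dots,r.\tag{2}$$

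*Assumption 1:* The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and each $g_i$ is proper, closed, and convex.

*Assumption 2:* The set $\mathcal S$ is nonempty and compact.

An *instance* is a tuple $(f,g_1,\dots,g_r)$ that satisfies both assumptions. The primal-dual flow of [1],

$$\dot x=-\nabla f(x)-\sum_iT_i^T\nabla M_{\mu g_i}(T_ix+\mu y_i),\qquad \dot y_i=T_ix-\mathbf{prox}_{\mu g_i}(T_ix+\mu y_i),\tag{3}$$

has a Lipschitz vector field whose zero set is $\mathcal S$.

A *scheme of order $d$* is a procedure that evaluates a vector field $\dot\xi=\Phi(\xi)$ and an output $x\in\mathbb R^n$ at any state $\xi\in\mathbb R^d$. It does so by a finite *run* of calls. The $k$th call consists of an index $i_k\in\{0,\dots,r\}$, a point $v_k$, and a parameter $\mu_k>0$. Its answer is

$$a_k=\nabla f(v_k)\ \text{ if } i_k=0,\qquad a_k=\mathbf{prox}_{\mu_kg_{i_k}}(v_k)\ \text{ if } i_k\ge1.$$

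The next call, the decision to stop, and the returned values are functions of $\xi$ and the answers received so far. These *rules* may depend on $L$ and the $T_i$, but not on the instance. We call a scheme

- *sound* if, for every instance, the output at every equilibrium solves (1);
- *continuous* if the number of calls and their indices are fixed and all other rules are everywhere defined and continuous;
- *stable* if, for every instance, the equilibria form a nonempty, compact, globally asymptotically stable set.

When solutions of $\dot\xi=\Phi(\xi)$ are not unique, stability and attractivity refer to all of them.

For $A\subseteq\{1,\dots,r\}$, let $T_A$ and $y_A$ stack the $T_i$ and $y_i$ with $i\in A$. Let $m_A:=\sum_{i\in A}m_i$ and $g_A(z_A):=\sum_{i\in A}g_i(z_i)$. With $B$ denoting the complement of $A$, and with empty groups allowed, define

$$d_\star:=n+m-\max_A\big(\operatorname{rank}T_A+\operatorname{rank}T_B\big).\tag{4}$$

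## III. Minimal order of proximal dynamics

In this section, we show that $d_\star$ is the minimal order of a sound, continuous, stable scheme. We then examine which of these requirements are responsible for the lower bound.

### A. Splitting dynamics of order $d_\star$

Let $(A,B)$ attain the maximum in (4). Let the columns of $U_A$ and $W_A$ be orthonormal bases of $\ker T_A$ and $\ker T_A^T$, and define $U_B$ and $W_B$ likewise. We append slack variables to $x$ to obtain $X:=(x,\sigma_A,\sigma_B)\in\mathbb R^{d_\star}$, and set

$$\begin{aligned}S_1X&:=(T_Ax+W_A\sigma_A,\;U_A^Tx,\;\sigma_B), & h_1(a,b,c)&:=g_A(a)+\iota_0(c),\\ S_2X&:=(T_Bx+W_B\sigma_B,\;U_B^Tx,\;\sigma_A), & h_2(a,b,c)&:=g_B(a)+\iota_0(c),\end{aligned}$$

where $\iota_0$ is the indicator function of the origin. The matrix $S_1$ is square, and it is injective because $T_Ax\perp W_A\sigma_A$. The same holds for $S_2$.

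Problem (1) is equivalent to minimizing $f(x)+h_1(S_1X)+h_2(S_2X)$. The saddle points of the latter problem are

$$X=(x,0,0),\qquad\lambda_1=(y_A,0,-W_B^Ty_B),\qquad\lambda_2=(y_B,0,-W_A^Ty_A)\tag{5}$$

with $(x,y)\in\mathcal S$. Indeed, stationarity in $x$ gives (2), and stationarity in the slack variables determines the last components of $\lambda_1$ and $\lambda_2$.

Now let $z:=S_1X$, $S:=S_2S_1^{-1}$, and $\phi(z):=f(x)$. The gradient of $\phi$ is Lipschitz with constant $\ell:=L\|S_1^{-1}\|^2$, and the optimality conditions become

$$\nabla\phi(z)+\lambda_1+S^T\lambda_2=0,\qquad\lambda_1\in\partial h_1(z),\qquad\lambda_2\in\partial h_2(Sz).\tag{6}$$

As in [1], we use $\xi=z+\alpha\lambda_1$ as the state. Davis-Yin splitting would require the proximal operator of $h_2\circ S$, which is not available. We use that of $h_2$ instead and compensate with a matrix gain. For $\alpha,\beta>0$, let $Q:=S^TS/\beta$ and $\Gamma:=\alpha Q-I$, and consider

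$$\begin{aligned}z&=\mathbf{prox}_{\alpha h_1}(\xi),\qquad \lambda_1=(\xi-z)/\alpha,\qquad \lambda_2=-S^{-T}\big(\nabla\phi(z)+\lambda_1\big),\\ \delta&=S^{-1}\mathbf{prox}_{\beta h_2}(Sz+\beta\lambda_2)-z,\\ \dot\xi&=\Gamma\delta.\end{aligned}\tag{7}$$

The output is the $x$-component of $S_1^{-1}z$. Since $\mathbf{prox}_{\alpha h_1}(a,b,c)=(\mathbf{prox}_{\alpha g_A}(a),b,0)$, and similarly for $h_2$, this scheme has linear rules and calls each function once.

*Theorem 1:* Let Assumption 1 hold, let $\mathcal S\ne\emptyset$, and let $0<\beta<\sigma_{\min}^2(S)\min\{\alpha,4/\ell\}$. Then the equilibrium set of (7) is

$$\big\{(T_Ax+\alpha y_A,\;U_A^Tx,\;-\alpha W_B^Ty_B)\;:\;(x,y)\in\mathcal S\big\}.\tag{8}$$

This set is globally asymptotically stable, each trajectory converges to one of its points, and the output converges to a solution of (1). In particular, (7) is a sound, continuous, stable scheme of order $d_\star$.

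*Proof:* The condition on $\beta$ gives $\Gamma\succ0$ and $Q\succ(\ell/4)I$. The first two relations in (6) hold at every state, and the third is equivalent to $\delta=0$. Conversely, any solution of (6) is reproduced by (7) at $\xi=z+\alpha\lambda_1$. Together with (5), this proves (8) and soundness.

Fix an equilibrium $\xi^\star$, and let tildes denote deviations from equilibrium values. The function $\psi(\xi):=\frac12\|\xi\|^2-\alpha M_{\alpha h_1}(\xi)$ has gradient $\mathbf{prox}_{\alpha h_1}$, which is monotone and nonexpansive. Hence, the Lyapunov function candidate

$$V(\xi):=\tfrac12\langle\tilde\xi,\Gamma^{-1}\tilde\xi\rangle+\psi(\xi)-\psi(\xi^\star)-\langle z^\star,\tilde\xi\rangle$$

satisfies

$$\tfrac12\langle\tilde\xi,\Gamma^{-1}\tilde\xi\rangle\le V(\xi)\le\tfrac12\langle\tilde\xi,(\Gamma^{-1}+I)\tilde\xi\rangle.\tag{9}$$

Since $\tilde\xi-\tilde z=\alpha\tilde\lambda_1$, its derivative along (7) is

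$$\dot V=\langle\tilde\xi,\delta\rangle+\langle\tilde z,\Gamma\delta\rangle=\alpha\big(\langle\tilde\lambda_1,\delta\rangle+\langle\tilde z,Q\delta\rangle\big).$$

Let $G:=\nabla\phi(z)-\nabla\phi(z^\star)$. The second proximal step gives $\lambda_2-S\delta/\beta\in\partial h_2(S(z+\delta))$, so monotonicity of $\partial h_2$ yields

$$\langle\tilde z+\delta,\;G+\tilde\lambda_1+Q\delta\rangle\le0.$$

We also have $\langle\tilde z,\tilde\lambda_1\rangle\ge0$ and, by cocoercivity, $\langle\tilde z,G\rangle\ge\|G\|^2/\ell$. Therefore,

$$\dot V/\alpha\le-\langle\delta,Q\delta\rangle-\|G\|^2/\ell-\langle\delta,G\rangle\le-\big\langle\delta,\big(Q-\tfrac\ell4I\big)\delta\big\rangle.\tag{10}$$

By (9) and (10), $\|\xi(t)-\xi^\star\|\le c\,\|\xi(0)-\xi^\star\|$ with $c$ independent of $\xi^\star$. This proves boundedness of trajectories and stability of (8). The vector field is Lipschitz, so LaSalle's principle shows that each trajectory has an equilibrium as a limit point. Applying the last estimate with this equilibrium as $\xi^\star$ gives convergence. Finally, (8) is compact under Assumption 2. ∎

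*Remark 1:* An Euler step of length $h$ changes $V$ by at most $h\dot V+\frac{h^2}2\langle\delta,(\Gamma+\Gamma^2)\delta\rangle$. By (10), the same proof gives convergence of the discretization for all $h>0$ below a threshold that depends only on $\alpha$, $Q$, and $\ell$.

### B. A topological obstruction below order $d_\star$

*Theorem 2:* Let a scheme of order $d$ be sound and continuous. Suppose that, for the single instance in which $f$ and all $g_i$ equal $\frac L4\|\cdot\|^2$, its equilibrium set is nonempty, compact, and globally asymptotically stable. Then $d\ge d_\star$.

The proof rests on three lemmas. The first shows that an equilibrium must probe every function exactly at the solution. The second shows that stability makes equilibria persist under perturbations. The third supplies perturbations that defeat the probing when $d<d_\star$.

Write $g_0:=f$ and $T_0:=I$. We call an instance *regular* if $g_0,\dots,g_r$ are twice continuously differentiable and $\|\nabla^2g_i-\frac L2I\|\le L/4$ everywhere. Such an instance has a unique minimizer $x^\star$ and a unique saddle point. The $k$th call reveals a pair $(z_k,u_k)$ with $u_k=\nabla g_{i_k}(z_k)$, namely

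$$(z_k,u_k)=(v_k,a_k)\ \text{ if }i_k=0,\qquad (z_k,u_k)=\big(a_k,(v_k-a_k)/\mu_k\big)\ \text{ if }i_k\ge1.$$

Any convex functions with the same gradients at the points $z_k$ produce the same run. We call the $k$th call a *hit* if $z_k=T_{i_k}x^\star$.

In each relevant dimension, fix a smooth function $\chi$ that is supported in the open unit ball and equals one on the ball of radius $1/2$. Define

$$b_{c,s,e}(z):=\langle e,z-c\rangle\,\chi\big((z-c)/s\big).$$

Its gradient equals $e$ for $\|z-c\|<s/2$ and vanishes for $\|z-c\|\ge s$. For a fixed constant $C$,

$$\|\nabla b_{c,s,e}\|\le C\|e\|,\qquad\|\nabla^2b_{c,s,e}\|\le C\|e\|/s.\tag{11}$$

*Lemma 1:* For a sound scheme and a regular instance, the run at any equilibrium contains a hit with each index $i=0,\dots,r$.

*Proof:* The output at the equilibrium is $x^\star$. Suppose that index $i$ has no hit. Choose $s>0$ smaller than $\|z_k-T_ix^\star\|$ for all $k$ with $i_k=i$. Since $T_i\ne0$, there are arbitrarily small vectors $e$ with $T_i^Te\ne0$. For small $e$, adding $b_{T_ix^\star,s,e}$ to $g_i$ keeps all Hessians between $\frac L8I$ and $LI$, so the result is an instance. The run is unchanged, so the state is still an equilibrium with output $x^\star$. However, the new objective has gradient $T_i^Te\neq0$ at $x^\star$, which contradicts soundness. ∎

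*Lemma 2:* Let a continuous vector field $\Phi^0$ on $\mathbb R^d$ have a nonempty, compact, globally asymptotically stable set. Then there are a compact set $K$ and $\eta>0$ such that every continuous map $K\to\mathbb R^d$ within uniform distance $\eta$ of $\Phi^0$ has a zero.

*Proof:* By the converse Lyapunov theorem of [15], there is a smooth, radially unbounded $V\ge0$ that vanishes exactly on the stable set and satisfies $\langle\nabla V,\Phi^0\rangle\le-V$. Let $K:=\{V\le1\}$. Following $-\nabla V/\|\nabla V\|^2$ for time $V(\xi)-1$ from each $\xi\notin K$ retracts $\mathbb R^d$ onto $K$. By Brouwer's theorem, every continuous self-map of $K$ therefore has a fixed point.

Choose $\eta$ so that $2\eta\|\nabla V\|<1$ on $K$. A smooth field within $2\eta$ of $\Phi^0$ on $K$ leaves $K$ forward invariant. Its time-$1/j$ map has a fixed point in $K$ for every $j$, and any limit of these points is a zero of the field. The continuous case follows by uniform approximation and compactness. ∎

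For $t\in\frac12+\mathbb Z$, we call a set *$t$-null* if $t>0$ and its Hausdorff measure $\mathcal H^t$ is zero, or if $t<0$ and it is empty.

*Lemma 3:* Let $K\subset\mathbb R^d$ be compact, and let $E\subseteq K$ be a $t$-null countable union of compact sets. Let $\Lambda\in\mathbb R^{c\times l}$ have rank $c$, and let $\omega:E\to\mathbb R^c$ be continuous. Then, for all $p$ in a residual subset of $C(K,\mathbb R^l)$, the set $Z_p:=\{\xi\in E:\Lambda p(\xi)=\omega(\xi)\}$ is $(t-c)$-null.

*Proof:* It suffices to treat compact $E$, $t>0$, and $c\ge1$. If $t>c$, let $O_j$ be the set of $p$ for which $Z_p$ has an open cover with $\sum\operatorname{diam}^{t-c}<1/j$. If $t<c$, let $O_j$ be the set of $p$ with $Z_p=\emptyset$. Each $O_j$ is open by compactness of $E$. It remains to show that the maps $p$ with $(t-c)$-null $Z_p$ are dense.

Given $p$, approximate $\Lambda p-\omega$ uniformly on $E$ by a polynomial map $\theta$. For almost every $e\in\mathbb R^c$, the set $E\cap\theta^{-1}(e)$ is $(t-c)$-null. For $t<c$, this holds because $\theta(E)$ has Lebesgue measure zero. For $t>c$, it follows from Eilenberg's inequality for Lipschitz maps [16, 2.10.25],

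$$\int^*\mathcal H^{t-c}\big(E\cap\theta^{-1}(e)\big)\,\mathrm de\le\mathrm{const}\cdot\mathcal H^t(E)=0.$$

Choose a small such $e$. By Tietze's theorem, $\theta-e-(\Lambda p-\omega)$ extends from $E$ to a uniformly small continuous map on $K$. Applying a right inverse of $\Lambda$ to this map and adding the result to $p$ gives a nearby $p'$ with $Z_{p'}=E\cap\theta^{-1}(e)$. ∎

*Proof of Theorem 2:* Suppose that $d<d_\star$, and let $N$ be the number of calls. Let $\Phi^0$ be the vector field of the quadratic instance, and take $K$ and $\eta$ from Lemma 2.

*Step 1: Nearby instances give nearby vector fields.* For a regular instance, put $e_k:=u_k-\frac L2z_k$. Then $a_k=\frac L2v_k+e_k$ for a gradient call, and $a_k=(v_k-\mu_ke_k)/(1+\mu_kL/2)$ for a proximal call. Thus, $\Phi(\xi)$ is a fixed continuous function of $(\xi,e_1,\dots,e_N)$ that equals $\Phi^0(\xi)$ when all $e_k$ vanish. By compactness, there is $\varepsilon>0$ such that

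$$\sup_{i,z}\big\|\nabla g_i(z)-\tfrac L2z\big\|\le\varepsilon\quad\Longrightarrow\quad\|\Phi-\Phi^0\|\le\eta\ \text{ on }K.\tag{12}$$

*Step 2: First hits satisfy at least $d_\star$ equations.* A *pattern* is a tuple $\pi=(k_0,\dots,k_r)$ of call numbers with $i_{k_i}=i$. Set $A:=\{i\ge1:k_i<k_0\}$ and $B:=\{i\ge1:k_i>k_0\}$. If all calls in $\pi$ are hits, their answers obey the following conditions.

- For $i\in A$, let $J:=\{j\in A:k_j<k_i\}$, and let $z_J$ stack the $z_{k_j}$ with $j\in J$. Then $a_{k_i}-T_iT_J^\dagger z_J\in T_i\ker T_J$. This subspace has codimension $c_i=m_i-\operatorname{rank}T_{J\cup\{i\}}+\operatorname{rank}T_J$.
- By (2), $a_{k_0}+\sum_{i\in A}T_i^Tu_{k_i}\in\operatorname{range}T_B^T$. This subspace has codimension $c_0=n-\operatorname{rank}T_B$.
- For $i\in B$, $a_{k_i}=T_iz_{k_0}$. These are $c_i=m_i$ equations.

Each condition has the form

$$\Lambda_i^\pi a_{k_i}=\text{a fixed linear function of the pairs }(z_j,u_j),\ j<k_i,\tag{13}$$

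where $\Lambda_i^\pi$ has $c_i$ independent rows. The sum over $i\in A$ telescopes, so

$$\sum_{i=0}^rc_i=n+m-\operatorname{rank}T_A-\operatorname{rank}T_B\ge d_\star\ge d+1.\tag{14}$$

*Step 3: An instance that depends on the state.* In $N$ stages, we assign a regular instance $g^\xi=(g_0^\xi,\dots,g_r^\xi)$ to each $\xi\in K$, starting from the quadratic one. All calls below belong to the run at $\xi$ on the instance $g^\xi$. After stage $k$, the following will hold:

(a) each $\nabla g_i^\xi(z)$ is jointly continuous in $(\xi,z)$;

(b) the gradient and the Hessian of $g_i^\xi-\frac L4\|\cdot\|^2$ are bounded by $k\varepsilon/N$ and $kL/(4N)$, respectively;

(c) the answers $a_1,\dots,a_k$ are continuous in $\xi$, and stage $k$ has not changed $a_1,\dots,a_{k-1}$.

At stage $k$, the quantities $v_k$ and $\mu_k$ are already continuous functions of $\xi$. Write $g$ for the current function $g_{i_k}^\xi$. Let $\hat a$ and $\hat z$ be the answer and the point $z_k$ that $g$ would produce. Both are continuous in $\xi$, by (a) and strong monotonicity of $I+\mu_k\nabla g$. Define the continuous function

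$$s_k(\xi):=\min\big(\{1\}\cup\{\|\hat z-z_j\|:j<k,\ i_j=i_k\}\big).$$

We claim that there is a constant $\tau\in(0,1/2]$ such that, for any continuous $p$ on $K$ with $\|p\|_\infty<1$, the answer can be changed to

$$a_k=\hat a+\tau s_kp\tag{15}$$

while (a)–(c) hold. Where $s_k=0$, we leave $g$ unchanged. Elsewhere, we add $b_{\hat z,s_k,e}$ to $g$, with

$$e=\tau s_kp\ \text{ if }i_k=0,\qquad e=(v_k-a_k)/\mu_k-\nabla g(a_k)\ \text{ if }i_k\ge1.$$

The new point $z_k$ is at distance less than $s_k/2$ from $\hat z$, where the added term has gradient $e$. This gives (15). The gradient at earlier points $z_j$ with $i_j=i_k$ is unchanged, which gives (c).

In both cases, $\|e\|\le(1+L+1/\mu_k)\tau s_k$. Since $\mu_k$ is bounded away from zero on $K$, (11) gives (b) for a sufficiently small $\tau$ that does not depend on $p$. The gradient of the added term is jointly continuous where $s_k>0$, and it tends to zero uniformly in $z$ as $s_k\to0$. This gives (a) and proves the claim.

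*Step 4: Choice of $p$.* For each pattern $\pi$, start with $E_0^\pi:=K$, which is $(d+\frac12)$-null. If $k$ does not occur in $\pi$, set $E_k^\pi:=E_{k-1}^\pi$. If $k=k_i$, set

$$E_k^\pi:=\{\xi\in E_{k-1}^\pi\;:\;s_k(\xi)>0\text{ and (13) holds for }i\}.$$

These sets are countable unions of compact sets. On $E_{k-1}^\pi\cap\{s_k>0\}$, substituting (15) into (13) gives $\Lambda_i^\pi p=\omega$, where $\omega$ is continuous and independent of $p$.

There are finitely many patterns. By Lemma 3 and Baire's theorem, one $p$ with $\|p\|_\infty<1$ can be chosen at stage $k$ for all patterns containing $k$, so that the exponent of nullity of each drops by its $c_i$. After stage $N$, (14) shows that every $E_N^\pi$ is $t$-null for some $t<0$. Hence, every $E_N^\pi$ is empty.

*Step 5: Contradiction.* Let $\tilde\Phi(\xi)$ be the vector field returned at $\xi$ for the final instance $g^\xi$. It is continuous by (c), and it lies within $\eta$ of $\Phi^0$ by (b) and (12). By Lemma 2, it has a zero $\xi\in K$. This point is an equilibrium for the regular instance $g^\xi$.

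By Lemma 1, every index has a hit. Let $\pi$ be the pattern of the first hits. Each of them has $s_k(\xi)>0$, since otherwise $z_k$ would repeat an earlier point with the same index. By Step 2, all equations (13) hold. Thus, $\xi\in E_N^\pi=\emptyset$, a contradiction. ∎

### C. Schemes without a stability requirement

We next show that global convergence, unlike stability, places no restriction on the order.

*Proposition 1:* There is a sound continuous scheme of order one, with one call per function, such that for every instance each trajectory converges to an equilibrium and its output converges to a solution of (1).

*Proof:* Let $q:=n+m$. There is a surjection $[0,1]\to[0,1]^q$ that is Hölder continuous with exponent $1/q$ [17]. By joining rescaled copies with line segments, we obtain a curve $\gamma:\mathbb R\to\mathbb R^q$ that is locally Hölder with the same exponent and satisfies $\gamma([j,j+1])\supseteq[-j,j]^q$ for all integers $j\ge1$. Let $F$ be the vector field in (3), and set

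$$\dot\xi=\|F(\gamma(\xi))\|^q,$$

with the $x$-component of $\gamma(\xi)$ as the output.

The equilibrium set is $\gamma^{-1}(\mathcal S)$, so the scheme is sound and has equilibria to the right of every initial condition. Near an equilibrium $\xi^\star$, the right-hand side is $O(|\xi-\xi^\star|)$, so no solution crosses $\xi^\star$. Every solution is therefore nondecreasing and bounded, and its limit is an equilibrium. ∎

This example depends on the roughness of $\gamma$. We call a scheme *piecewise Lipschitz* if the domain of each rule for $(v_k,\mu_k)$ is a countable union of sets on which that rule is Lipschitz. The choice of indices, the decision to stop, and the returned values are unrestricted. This class includes discontinuous rules and inner loops of unbounded length.

*Theorem 3:* If a sound, piecewise Lipschitz scheme of order $d$ has an equilibrium for every instance, then $d\ge d_\star$.

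*Proof:* We first hide a prescribed gradient $\bar u$ at a prescribed point $\bar z$. Choose rational vectors $e_0,e_1,\dots$ and $c_1,c_2,\dots$ with

$$\sum_{j\ge0}e_j=\bar u-\tfrac L2\bar z,\qquad\|e_j\|\le\tfrac L{4C}4^{-j},\qquad\|c_j-\bar z\|<2^{-j-1}\qquad(j\ge1),$$

and let

$$g(z):=\tfrac L4\|z\|^2+\langle e_0,z\rangle+\sum_{j\ge1}b_{c_j,2^{-j},e_j}(z).$$

By (11), $g$ is twice continuously differentiable and $\|\nabla^2g-\frac L2I\|\le L/4$. Moreover, $\nabla g(\bar z)=\bar u$. Near any $z\ne\bar z$, the function $g$ coincides with a partial sum. All partial sums belong to one countable family $\mathcal G$ of smooth convex functions, which does not depend on $(\bar z,\bar u)$.

Given $w=(x,y)\in\mathbb R^{n+m}$, put $y_0:=-\sum_{i\ge1}T_i^Ty_i$. Construct each $g_i$, $i=0,\dots,r$, with $(\bar z,\bar u)=(T_ix,y_i)$. This yields a regular instance with saddle point $w$. Select an equilibrium $\xi(w)$. Every call in its run that is not a hit is answered as it would be by a member of $\mathcal G$.

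Assign to $w$ a *type* that records

- the sequence of indices and the positions of the hits;
- a member of $\mathcal G$ for each call that is not a hit;
- the Lipschitz piece of the rule used at each call;
- an integer bound on $\|w\|$ and on all $\|v_k\|$, $\mu_k$, and $1/\mu_k$.

There are countably many types. Fix one. By Lemma 1, every index has a hit. Let $A$ contain the regularizers that are hit before the first hit of $f$, and let $B$ contain the others. We show by induction along the run that, within this type, all answers are Lipschitz functions of

$$\zeta(w):=\big(\xi(w),\;T_Ax,\;T_B^Ty_B\big).$$

If the previous answers have this property, so do $v_k$ and $\mu_k$. There are four cases.

1. If the call is not a hit, its answer is a fixed smooth function of $(v_k,\mu_k)$, which ranges in a compact set.
2. A hit before the first hit of $f$ has an index $i\in A$. Its answer $T_ix$ is part of $\zeta$, and it determines $y_i=(v_k-T_ix)/\mu_k$.
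3. The first hit of $f$ determines $x=v_k$. Its answer $-T_A^Ty_A-T_B^Ty_B$ is obtained from case 2 and $\zeta$.
4. Every later hit returns $y_0$ or $T_ix$, both already determined. In the second case, it determines $y_i=(v_k-T_ix)/\mu_k$.

Thus, $w$ itself is a Lipschitz function of $\zeta(w)$ within each type. The vector $\zeta$ lies in a linear space of dimension $d+\operatorname{rank}T_A+\operatorname{rank}T_B$. If $d<d_\star$, this dimension is less than $n+m$, so each type has Lebesgue measure zero. Countably many such sets cannot cover $\mathbb R^{n+m}$. ∎

*Remark 2:* Theorem 3 concerns only equilibria, so it also applies to iterations $\xi^+=\xi+\Phi(\xi)$. By Remark 1, $d_\star$ is the minimal order of a sound, piecewise Lipschitz iteration that converges to a fixed point for every instance.

### D. Examples

*Corollary 1:* The minimal order $d_\star$ of a sound, continuous, stable scheme has the following properties.

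(i) We have $d_\star\ge n$, with equality if and only if the regularizers can be split into two groups for which $T_A$ and $T_B$ both have full row rank.

(ii) If $r\ge2$ and every $T_i$ is square and invertible, then $d_\star=(r-1)n$.

(iii) Consider a graph without isolated vertices. Let $x$ have one entry per edge, and let each vertex carry a regularizer that acts on the entries of its incident edges. Then $d_\star=2n-\operatorname{maxcut}$. Consequently, computing $d_\star$ is NP-hard.

*Proof:* Part (i) follows from $\operatorname{rank}T_A\le m_A$ and $\operatorname{rank}T_B\le m_B$. In (ii), every nonempty group has rank $n$. In (iii), $m=2n$, and $\operatorname{rank}T_A$ is the number of edges that meet $A$. Hence, $\operatorname{rank}T_A+\operatorname{rank}T_B$ equals $n$ plus the number of edges between $A$ and $B$. Maximizing this number is NP-hard [18]. ∎

Part (i) identifies all situations in which the reduction to $n$ states in [1] is possible. One of them is anisotropic total variation on a rectangular grid, because the horizontal differences are linearly independent, and so are the vertical ones. There, (7) has $n$ states, whereas (3) has nearly $3n$ on a large grid.

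## IV. Concluding remarks

We have determined the minimal order of sound, continuous proximal dynamics with compact, globally asymptotically stable equilibrium sets. Relative to the primal-dual flow, one can remove as many states as the combined rank of two complementary groups of regularizers, and no more. Linear operations and one evaluation per function attain this limit. Continuous nonlinear rules, adaptive proximal parameters, and repeated evaluations do not improve it.

The order counts state variables rather than temporary storage, and the lower bounds apply to the gradient and proximal oracles of Section II. Dynamics (7) require linear solves with $S_1$ and $S_2$, whereas (3) needs only products with $T_i$ and $T_i^T$. We have not compared their convergence rates, and the trade-off between order and speed remains to be studied.
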